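# Symbolic Recovery of Parabolic Equations on Surfaces: Identifiability from Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solution identifies a differential equation if it solves no other equation in the search space. We ask which solutions have this property when the candidates may have arbitrary continuous coefficients depending on space. For analytic diffusion equations on a closed surface, the answer involves the Euler characteristic. If it is negative, a second linear or polynomial law of order $r$ forces the time series at every point to satisfy an ODE of order at most $r(r+1)$. Hence a solution identifies its equation at all orders if and only if one of its time series satisfies no ODE of the corresponding type. For example, on a surface of genus at least two, every heat flow with at least seven modes determines its equation among all linear second-order laws. The criterion fails for suitable metrics on each closed surface of non-negative Euler characteristic.

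## 1 Introduction

Symbolic recovery searches a class of differential equations for one that fits an observed solution. The output is reliable only if no second member of the class fits as well. Scholl, Bacho, Boche and Kutyniok [1] formalized this requirement and characterized it for several classes. One of their results is negative: when coefficients may vary continuously with the independent variable, no solution determines a linear second-order ODE [1, Section 3.2.2].

For PDEs there is an intermediate class, in which coefficients vary in space but not in time. It describes heterogeneous media and is used in practice [2]. Each point now supplies a whole time series from which to determine finitely many coefficients. This suggests a question: *does a sufficiently rich time series at one point guarantee that the PDE is unique?* In general it does not.

**Example 1.** On a flat torus, let $u$ solve $u_t=\Delta u$ with initial data depending only on $x_1$. However many modes are present, $u$ also solves $u_t=\Delta u+c(x)u_{x_2}$ for every function $c$.

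The competing law here comes from a symmetry. General competitors need not: they may have high order, be nonlinear, and be defined only on a small patch. We show that one topological condition nevertheless controls all of them.

### 1.1 Related Work

**Identifiability in symbolic recovery.** The criteria of [1] test the observed derivatives for dependence, and [3] extends the tests to noisy data. Shumaylov et al. [4] relate identifiability of ODEs to chaos. Boullé et al. [5] prove a zero-one law for finite analytic dictionaries: either no input identifies the system or almost every input does. They also describe the exceptional inputs for certain ODEs and elliptic PDEs. We characterize the exceptional solutions of parabolic equations for search spaces that contain arbitrary functions of $x$ and derivatives of all orders.

**Variable coefficients.** He, Zhao and Zhong [6] study what one trajectory on a torus reveals about a linear operator with variable coefficients. This is the closest setting to ours. Bal and Uhlmann [7] recover elliptic operators from several suitably chosen solutions. We know of no earlier result in two dimensions by which a fixed number of arbitrary modes suffices.

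**Geometric and algebraic tools.** Differential constraints compatible with an evolution equation are studied as generalized conditional symmetries [8]. Our topological step adapts Kolokol'tsov's proof that geodesic flows in genus at least two have no additional polynomial integrals [9]. We need it for relative Killing tensors [10]; a related splitting of twisted transport equations appears in [11]. The dimension count is a differential version of Gotzmann persistence for binary forms [12]. The removal of poles in Section 3.3 is inspired by the holomorphy of the Sato–Kashiwara determinant [13]. We prove the versions that we use.

### 1.2 Our Contributions

Let $M$ be a closed connected real-analytic surface with an analytic metric and Laplacian $\Delta$. Let $T$ be an open interval, and let $u$ be a real-analytic solution on $Z=T\times M$ of

$$u_t=F:=a(x,u,du)\,\Delta u+b(x,u,du). \tag{1}$$

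Here $a$ and $b$ are polynomials in $(u,du)$ with analytic coefficients, and $a>0$ along $u$. This covers heat, advection–diffusion and polynomial reaction–diffusion equations. We call (1) *linear* if $a=a(x)$ and $b$ is linear in $(u,du)$.

The solution is observed on $T'\times\Omega$, where $T'\subset T$ is an open interval and $\Omega$ is an analytic coordinate disc. Put $g_r=(x,(\partial^\alpha u)_{|\alpha|\le r})$.

**Definition 1 (Identifying solution).** We call $u$ *linearly identifying to order $r$* if $G(g_r)=0$ on $T'\times\Omega$ implies $G=0$, for every $G(x,y)$ that is linear in $y$ with coefficients in $C(\Omega)$. Allowing $G$ to be polynomial in $y$ defines *polynomially identifying to order $r$*.

Whenever $F$ belongs to the class in question, this is equivalent to uniqueness of $F$ in that class [1, Proposition 1].

**Theorem 1 (One-point criterion).** *Suppose that $\chi(M)<0$, and let $r\ge1$. For $x_0\in M$, consider the functions*

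$$t\mapsto \partial_t^ju(t,x_0),\qquad 0\le j\le r(r+1). \tag{2}$$

*(a) If (1) is linear and these functions are linearly independent for one $x_0$, then $u$ is linearly identifying to order $r$.*

*(b) If they are algebraically independent over $\mathbb R$ for one $x_0$, then $u$ is polynomially identifying to order $r$.*

The bound is independent of the genus, the metric, the equation and the observation window. Table 1 lists the consequences.

**Table 1.** Conditions equivalent to (E) or sufficient for (S) uniqueness when $\chi(M)<0$.

| Equation | Competing laws | Condition |
|---|---|---|
| Linear | Linear, all orders | (E) Some time series solves no non-trivial linear ODE with constant coefficients |
| Any of the form (1) | Polynomial, all orders | (E) Some time series solves no non-trivial polynomial ODE with constant coefficients |
| Heat | Linear, order $\le r$ | (S) More than $r(r+1)$ distinct eigenvalues are excited |
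| Heat | Polynomial, order $\le r$ | (S) The excited eigenvalues have rank greater than $r(r+1)$ over $\mathbb Q$ |

### 1.3 Outline

Section 2 reduces Theorem 1 to a statement about ideals of differential operators, which Section 3 proves. Section 4 treats the heat equation and shows that the topological hypothesis cannot be weakened.

## 2 Uniqueness of PDEs

Throughout Sections 2 and 3, assume $\chi(M)<0$. Passing to the orientation cover, we may also assume that $M$ is oriented.

Let $\mathcal K_0\subset\mathcal K$ be the fraction fields of $C^\omega(M)\subset C^\omega(Z)$. Since $M$ embeds analytically in a Euclidean space, there are $x_1,x_2\in C^\omega(M)$ with $dx_1\wedge dx_2\not\equiv0$. The dual vector fields $\partial_1,\partial_2$ are commuting derivations of both fields. From now on, $\partial^\alpha$ refers to them.

**Lemma 1.** *For $f_1,\dots,f_n\in C^\omega(Z)$, the following are equivalent:*

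1. *The $f_i$ are linearly dependent over $\mathcal K_0$.*
2. *The functions $f_i(\cdot,x)$ are linearly dependent over $\mathbb R$ for every $x\in M$.*
3. *They are linearly dependent for all $x$ in a set of positive measure.*

*Proof.* By linear algebra and analyticity, each condition says that $\det(f_i(t_j,\cdot))$ vanishes identically on $M$ for all $t_1,\dots,t_n\in T$. ∎

A change of coordinates acts linearly and invertibly on $r$-jets. Applying Lemma 1 to finitely many monomials in the $\partial^\alpha u$, after clearing their common denominator in $C^\omega(M)$, gives:

> (∗) The solution $u$ fails to be linearly (polynomially) identifying to order $r$ if and only if the $\partial^\alpha u$, $|\alpha|\le r$, are linearly (algebraically) dependent over $\mathcal K_0$.

Let $\mathcal D=\mathcal K[\partial_1,\partial_2]$ be the ring of spatial differential operators. For $P\in\mathcal D$, write $P_t$ for its coefficientwise time derivative. Fix

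$$L=a\Delta+L',$$

where $a\in C^\omega(Z)$ is positive and $L'$ is an analytic spatial operator of order at most one.

**Definition 2.** A left ideal $I\subset\mathcal D$ is *admissible* if $P_t+PL\in I$ for every $P\in I$.

For such an ideal, let $e$ be the class of $1$ in $\mathcal D/I$. The rule $\partial_t(Pe)=(P_t+PL)e$ makes $\mathcal D/I$ a module over $\mathcal D[\partial_t]$. We write $e_j=\partial_t^je$.

**Theorem 2.** *If an admissible ideal contains a non-zero operator of order at most $r$, then the $e_j$, $j\ge0$, span a $\mathcal K$-space of dimension at most $r(r+1)$.*

We first deduce Theorem 1.

### 2.1 Linear PDEs

*Proof of Theorem 1(a).* Write (1) as $u_t=Lu$, and set

$$I^0=\{P\in\mathcal K_0[\partial_1,\partial_2]:Pu=0\}.$$

For $P\in I^0$ we have $PLu=\partial_t(Pu)=0$. Thus $I=\mathcal KI^0$ is admissible, and $e_j=L^je$.

Suppose that $u$ is not linearly identifying to order $r$. By (∗), Theorem 2 applies. Hence $1,L,\dots,L^{r(r+1)}$ are dependent over $\mathcal K$ modulo $I$, and therefore over $\mathcal K_0$ modulo $I^0$. Since $L^ju=\partial_t^ju$, Lemma 1 shows that the functions (2) are dependent at every point. ∎

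The same proof applies to $\partial_t^nu=Lu$, with $\partial_t^{nj}u$ in (2). In particular, it covers the wave equation.

### 2.2 Polynomial PDEs

*Proof of Theorem 1(b).* Equip $\mathcal K_0[y_\alpha:\alpha\in\mathbb N^2]$ with the total derivatives $D_1,D_2$ and the $\mathcal K_0$-derivation $D_ty_\alpha=D^\alpha F$. Let $Q[u]$ denote evaluation at $y_\alpha=\partial^\alpha u$, and let $\mathfrak p$ be the kernel of this evaluation. It is stable under $D_1,D_2,D_t$.

Define the linearization

$$\ell_Q=\sum_\alpha\frac{\partial Q}{\partial y_\alpha}[u]\,\partial^\alpha .$$

The operator $L=\ell_F$ has the required form, and the chain rule gives

$$\ell_{D_iQ}=\partial_i\circ\ell_Q,\qquad \ell_{D_tQ}=(\ell_Q)_t+\ell_QL.$$

Consequently, the $\mathcal K$-span $I$ of $\{\ell_Q:Q\in\mathfrak p\}$ is an admissible left ideal.

Suppose that $u$ is not polynomially identifying to order $r$. By (∗), there is a non-zero $Q\in\mathfrak p$ involving only $y_\alpha$ with $|\alpha|\le r$. Choose one of least degree. Its non-zero partial derivatives lie outside $\mathfrak p$, so $\ell_Q\ne0$ and Theorem 2 applies.

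Let $K\subset\mathcal K$ be the field generated over $\mathcal K_0$ by all $\partial^\alpha u$. The standard presentation of Kähler differentials gives

$$\mathcal K\otimes_K\Omega_{K/\mathcal K_0}\cong\mathcal D/I,\qquad d(Q[u])\mapsto\ell_Qe.$$

This map sends $d(\partial_t^ju)$ to $e_j$. In characteristic zero, algebraically independent elements have linearly independent differentials. Thus $u,\dots,\partial_t^{r(r+1)}u$ are algebraically dependent over $\mathcal K_0$. Lemma 1, applied to the monomials in a relation, gives algebraic dependence of (2) at every point. ∎

**Corollary 1 (Uniqueness at all orders).** *The solution $u$ is polynomially identifying to every order if and only if some $u(\cdot,x_0)$ satisfies no non-trivial polynomial ODE with constant coefficients. If (1) is linear, the same holds with "linear" in place of "polynomial".*

*Proof.* Sufficiency follows from Theorem 1. Conversely, suppose that every time series satisfies such an ODE. There are only countably many finite sets of monomials in the $\partial_t^ju$, so one of them is dependent on a set of positive measure. Lemma 1 gives a relation over $\mathcal K_0$ among the functions $\partial_t^ju=(D_t^jy_0)[u]$.

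By induction, $D_t^jy_0$ equals $a^j\Delta^jy_0$ plus terms of order less than $2j$. These differential polynomials have distinct orders, so they are algebraically independent. The relation therefore gives a non-zero relation among the $\partial^\alpha u$, which is linear in the linear case. Now apply (∗). ∎

## 3 Ideals of Spatial Constraints

Let $\mathcal D_l$ denote the operators of order at most $l$, and put $I_l=I\cap\mathcal D_l$. The symbol ring is $S=\bigoplus_l S_l=\mathcal K[\xi_1,\xi_2]$. Commutators induce the Poisson bracket on $S$. Let $H$ be the symbol of $\Delta$.

Admissibility is equivalent to stability under the derivation

$$\delta P=P_t+[P,L].$$

If $P$ has order $l$ and symbol $p$, then $\delta P\in\mathcal D_{l+1}$ has symbol $-\{aH,p\}$ in degree $l+1$.

For $w\in Z$, let $\mathcal O_w$ be the ring of germs of complex-valued analytic functions. It is a Noetherian factorial domain, and we denote its fraction field by $\mathcal K_w$. We use the same letters for ideals and modules after extending scalars to $\mathcal K_w$. Taking symbol ideals commutes with this extension.

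In an oriented analytic isothermal coordinate $z$, let $\zeta,\eta$ be the symbols of $\partial_z,\partial_{\bar z}$. Both $H$ and $aH$ have the form $\rho\zeta\eta$ with $\rho>0$, and

$$\{\rho\zeta\eta,\cdot\}=\rho(\eta\partial_z+\zeta\partial_{\bar z})-\zeta\eta(\rho_z\partial_\zeta+\rho_{\bar z}\partial_\eta). \tag{3}$$

We regard $\zeta$ as a local frame of $\tau=T^{1,0}M$.

### 3.1 Invariant Symbols

A *meromorphic section* over $Z$ means a section whose local coefficient lies in $\mathcal K_w$ at each point $w$. The topology of $M$ enters through the next lemma.

**Lemma 2.** *For $j\ge1$, there is no non-zero meromorphic section of $\tau^j$ over $Z$ that can be written at every point as $(\alpha/\beta)\zeta^j$, where $\alpha,\beta\in\mathcal O_w$ satisfy*

$$\alpha\mid\partial_{\bar z}\alpha,\qquad\beta\mid\partial_z\beta.$$

*Proof.* Suppose that such a section exists. Cover a slice $\{t_0\}\times M$ by finitely many connected product neighbourhoods carrying these representations. Choose $t$ near $t_0$ such that none of the numerators or denominators vanishes identically at time $t$.

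On this slice, write $\partial_{\bar z}\alpha=\kappa\alpha$ and solve $\partial_{\bar z}s=\kappa$ locally. Then $e^{-s}\alpha$ is holomorphic. Similarly, $\beta$ is locally a non-vanishing function times an antiholomorphic one.

The section is therefore continuous and non-zero outside a finite subset of $M$, and its winding number at each exceptional point is non-negative. The sum of these numbers is $\deg\tau^j=j\chi(M)<0$, a contradiction. ∎

**Lemma 3.** *If $0\ne p\in S_d$ divides $\{aH,p\}$, then $d$ is even and $p\in\mathcal KH^{d/2}$.*

*Proof.* At $w$, rescale $p$ by an element of $\mathcal K_w$ to obtain

$$\tilde p=\sum_{i=i_0}^{i_1}p_i\zeta^i\eta^{d-i},\qquad p_{i_0}p_{i_1}\ne0,$$

with coprime coefficients in $\mathcal O_w$. The indices $i_0,i_1$ do not depend on $w$, since $Z$ is connected and the splitting $\tau\oplus\bar\tau$ is global.

We still have $\{aH,\tilde p\}=\kappa\tilde p$ for a linear form $\kappa$. By Gauss's lemma, its coefficients lie in $\mathcal O_w$. Comparing the coefficients of $\zeta^{i_1+1}\eta^{d-i_1}$ and $\zeta^{i_0}\eta^{d-i_0+1}$ using (3) gives

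$$p_{i_1}\mid\partial_{\bar z}p_{i_1},\qquad p_{i_0}\mid\partial_zp_{i_0}.$$

Put $j=i_1-i_0$. The expression $H^j(p_{i_1}/p_{i_0})(\zeta/\eta)^j$ is independent of the coordinate and the rescaling. It defines a non-zero meromorphic section of $\tau^{2j}$, so Lemma 2 forces $j=0$. Thus $p$ is a multiple of one monomial $\zeta^i\eta^{d-i}$. Since $p$ is real, $d=2i$. ∎

### 3.2 Counting Constraints

**Proposition 1.** *Let $I$ be as in Theorem 2. Either $\dim_{\mathcal K}\mathcal D/I\le r(r+1)$, or there are an admissible ideal $J\subset I$ and an even integer $d=2m$, with $2\le d\le r$, such that for all large $l$*

$$(\operatorname{gr}J)_l=H^mS_{l-d}, \tag{4}$$

$$\dim\mathcal D_l/J_l\le d(l+1)-\frac{d(d-1)}2+(r-d)(r-d+1). \tag{5}$$

*Proof.* Set $h(l)=\dim S_l/(\operatorname{gr}I)_l$. Then $h(l)\le l+1$ and $h(r)\le r$. By Lemma 6 in Appendix A, $h$ is non-increasing for $l\ge r$.

Let $k\ge r$ be the first index with $h(k+1)=h(k)=:d$. For $r\le l\le k$, we have $h(l)\le2r-l$. If $d=0$, summation gives

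$$\dim\mathcal D/I\le(1+\dots+r)+(r+\dots+1)=r(r+1).$$

Suppose $d>0$. The equality case of Lemma 6 gives $p\in S_d$ with

$$(\operatorname{gr}I)_k=pS_{k-d},\qquad(\operatorname{gr}I)_{k+1}=pS_{k+1-d}.$$

Choose $q\in S_{k-d}$ coprime to $p$. Since $\delta I_k\subset I_{k+1}$, the form $p$ divides $\{aH,pq\}$, and hence $\{aH,p\}$. By Lemma 3, we may take $p=H^m$.

Put $s=k-d$. For $0\le i\le s$, choose $P_i\in I_k$ with symbol $H^m\xi_1^{s-i}\xi_2^i$. Let $J$ be the $\mathcal K$-span of $I_{k-1}$ and the operators

$$\partial_1^jP_i\quad(i<s),\qquad\partial_1^j\partial_2^{j'}P_s,\qquad j,j'\ge0.$$

Their symbols form a basis of $\bigoplus_{l\ge k}H^mS_{l-d}$. Thus (4) holds for $l\ge k$, and $J_{k+1}=I_{k+1}$.

The space $J$ is stable under left multiplication by $\partial_1$. It is also stable under $\partial_2$, because $\partial_2I_{k-1}\subset J$ and

$$\partial_2\partial_1^jP_i\in\partial_1^jI_{k+1}\subset J.$$

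Hence $J=\mathcal DI_k$. Since $\delta$ is a derivation and $\delta I_k\subset J$, this ideal is admissible.

Finally, the codimension of $(\operatorname{gr}J)_i$ exceeds $\min(i+1,d)$ by at most $(i+1-d)_+$ for $i<r$, and by at most $(2r-i-d)_+$ for $i\ge r$. These bounds sum to $(r-d)(r-d+1)$, which proves (5). ∎

The second alternative cannot be discarded, as the ideal generated by $\Delta+\mu$ shows when $L=\Delta$ and $\mu$ is constant. To handle it, we use the topology again, now on lower-order terms.

### 3.3 Growth of Time Derivatives

**Proposition 2.** *If an admissible ideal $J$ satisfies (4) for large $l$, with $m\ge1$, then the elements $e_j\in\mathcal D/J$ span a finite-dimensional $\mathcal K$-space.*

We begin with a reduction. Call an operator of order $l$ *monic* if its coefficient of $\partial_2^l$ is $1$. By (4), $J$ contains a monic operator, say of order $l$. Division by it shows that, for every $P\in\mathcal D$,

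$$Pe=\sum_{i<l}B_i\partial_2^ie,\qquad B_i\in A:=\mathcal K[\partial_1],\quad\operatorname{ord}B_i\le\operatorname{ord}P. \tag{6}$$

Thus $\mathcal D/J$ is finitely generated over the left and right Euclidean domain $A$. Its torsion submodule is finite-dimensional over $\mathcal K$, and the quotient $\mathcal N$ by this submodule is free over $A$.

The torsion submodule is stable under $\partial\in\{\partial_2,\partial_t\}$, since $Bv=0$ implies $B\partial v=-[\partial,B]v$, with $[\partial,B]\in A$. It therefore suffices to prove Proposition 2 in $\mathcal N$, where we work for the rest of this subsection.

For $v\in\mathcal N$, let $o(v)$ be the least order of an operator $P$ with $v=Pe$. If $o(e_n)$ is bounded above, we are done. **Assume from now on that it is unbounded.**

**Lemma 4.** *There is a rational number $\nu\in(0,2)$ such that $o(e_n)=\nu n+O(1)$. Moreover, there is no relation*

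$$e_n=\sum_{j<n}B_je_j,\qquad B_j\in\mathcal D,\quad\operatorname{ord}B_j<\nu(n-j). \tag{7}$$

*Proof.* Fix an $A$-basis of $\mathcal N$, and let $|v|$ be the largest order of a coordinate of $v$. Clearly $o(v)\le|v|+C$, and (6) gives $|v|\le o(v)+C$.

Extend scalars to the skew field $\mathbb F=\mathcal K((\partial_1^{-1}))$ of formal pseudodifferential operators. The action of $\partial_t$ extends by the Leibniz rule. A change of $\mathbb F$-basis changes $|\cdot|$ by a bounded amount.

Let $Q=\partial_t^s+\sum_{j<s}b_j\partial_t^j\in\mathbb F[\partial_t]$ annihilate $e$, with $s$ minimal. Then $e_0,\dots,e_{s-1}$ are independent over $\mathbb F$. Set

$$\nu=\max\Big\{0,\ \max_{j<s}\frac{\operatorname{ord}b_j}{s-j}\Big\},$$

and give $b\,\partial_t^j$ the weight $\operatorname{ord}b+\nu j$. Division by $Q$ does not increase weights. Hence $\partial_t^n=U_nQ+Y_n$, where $Y_n$ has degree less than $s$ in $\partial_t$ and weight at most $\nu n$. As $e_n=Y_ne$, the order $o(e_n)$ differs from the weight of $Y_n$ by a bounded amount. In particular, $\nu>0$.

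The weighted symbol of $Q$ in $\mathcal K[\xi_1^{\pm1},\lambda]$ is monic in $\lambda$ and is not a power of $\lambda$. It therefore does not divide $\lambda^n$. So $Y_n$ has weight exactly $\nu n$, which proves the growth formula.

Suppose that $e_n=\sum_{j<n}B_je_j$ with $\operatorname{ord}B_j\le\nu'(n-j)$ and $\nu'\ge0$. Repeated differentiation in $t$ gives $o(e_i)\le\nu'i+C$ by induction. Hence $\nu'\ge\nu$, which excludes (7).

Finally, $e_n=L_ne$, where $L_0=1$ and $L_{n+1}=(L_n)_t+L_nL$. The symbol of $L_n$ is $a^nH^n$, which belongs to $\operatorname{gr}J$ for large $n$. For such an $n$, we have $e_n=B_0e$ with $\operatorname{ord}B_0\le2n-1$. Thus $\nu\le2-1/n$. ∎

The next lemma controls the poles in a relation of the critical weight.

**Lemma 5.** *Let $R=\mathcal K$, or let $R$ be the localization of $\mathcal O_w$ at a prime ideal $(f)$ such that $f$ does not divide both $f_z$ and $f_{\bar z}$. Then there is a relation*

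$$e_n=\sum_{j<n}B_je_j,\qquad\operatorname{ord}B_j\le\nu(n-j), \tag{8}$$

*whose spatial operators $B_j$ have coefficients in $R$. In the second case, coefficients refer to the local coordinate $z$.*

*Proof.* Consider the second case. Choose a non-zero $P\in J$ with coefficients in $\mathcal O_w$, and write its symbol as $f^kp$ with $f\nmid p$. If $k>0$, then

$$\{aH,f^kp\}=f^{k-1}\big(kp\{aH,f\}+f\{aH,p\}\big).$$

By (3), the last factor is not divisible by $f$. Applying $\delta$ a total of $k$ times gives an element of $J$ with analytic coefficients whose symbol is not divisible by $f$.

Rotate $z$ suitably, and let $\partial_1',\partial_2'$ be its real coordinate derivatives. After division by a unit of $R$, this element is monic with respect to $\partial_2'$, say of order $l$. Division as in (6) is then possible over $R$. Since every $L_n$ has analytic coefficients,

$$e_n\in\sum_{i<l}R[\partial_1'](\partial_2')^ie\qquad\text{for all }n. \tag{9}$$

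The module $\mathcal K_w\otimes\mathcal N$ is free over $\mathcal K_w[\partial_1]$, so it has no non-zero finite-dimensional $\mathcal D$-submodule. Its torsion over $A'=\mathcal K_w[\partial_1']$ is such a submodule, by the argument following (6), and hence vanishes. Thus it is free of some finite rank $s$ over $A'$.

Take coordinates in an $A'$-basis and multiply them on the right by a sufficiently large power of $f$. This gives an injective left $A'$-linear map $\iota$ that sends the finitely many generators in (9) into $R[\partial_1']^s$. By Lemma 4 and division by the monic operator,

$$\iota(e_n)\in R[\partial_1']^s,\qquad\operatorname{ord}\iota(e_n)\le\nu n+C$$

for an integer $C\ge0$.

Let $\hbar$ be a central variable. The Rees ring $\mathcal R=R[\hbar][\hbar\partial_1']$ is left Noetherian, by the Hilbert basis theorem for Ore extensions. The vectors $\hbar^{\nu n+C}\iota(e_n)$, for $\nu n\in\mathbb N$, lie in $\mathcal R^s$. One of them is therefore an $\mathcal R$-combination of its predecessors. Comparing powers of $\hbar$ and using injectivity gives (8).

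For $R=\mathcal K$, the last argument applies directly to coordinates in an $A$-basis. ∎

*Proof of Proposition 2.* Give spatial derivatives weight $1$ and $\partial_t$ weight $\nu$. The weighted symbol ring of $\mathcal D[\partial_t]$ is $S[\lambda]$. Let $\mathfrak a$ be the ideal generated by the symbols of all operators annihilating $e$. By Lemma 5, it contains a homogeneous polynomial that is monic in $\lambda$. We will show that it contains a power of $\lambda$. This gives a relation (7) and contradicts Lemma 4.

*Step 1: Invariance.* The operator

$$\square=\Delta+a^{-1}L'-a^{-1}\partial_t$$

annihilates $e$. Since $\nu<2$, it follows that $H\in\mathfrak a$.

If $Q$ annihilates $e$ and has weight $k$, then $[\square,Q]$ also annihilates $e$. Commutators lower the sum of the weights by at least $\min(1,\nu)$. The last two terms of $\square$ therefore contribute weight less than $k+1$. Since $\Delta$ is independent of $t$, the symbol in weight $k+1$ is $\{H,\sigma(Q)\}$, where $\sigma(Q)$ is the weighted symbol and $\lambda$ is treated as a constant. Hence $\{H,\mathfrak a\}\subset\mathfrak a$.

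*Step 2: Restriction to a null direction.* Complexify, and let $\zeta_0$ be the component of $\xi_1$ in $\tau$. Then $S\otimes\mathbb C=\mathcal K(i)[\zeta_0,\bar\zeta_0]$, and $H$ is a non-zero multiple of $\zeta_0\bar\zeta_0$.

Set $\bar\zeta_0=0$ and invert $\zeta_0$. The image of $\mathfrak a$ generates a non-zero homogeneous ideal $\mathfrak b\subset\mathcal K(i)[\zeta_0^{\pm1},\lambda]$. Every non-zero homogeneous element has an invertible leading coefficient in $\lambda$. By division, $\mathfrak b$ has a unique monic generator

$$\psi=\lambda^n+\omega_1\lambda^{n-1}+\dots+\omega_n.$$

Here $\omega_j$ is a global meromorphic section of $\tau^{\nu j}$, and it is zero unless $\nu j$ is an integer.

Locally, write $\omega_j=c_j\zeta^{\nu j}$. By (3), the derivation $\{H,\cdot\}$ preserves $(\eta)$ and induces $\rho\zeta\partial_{\bar z}$ on the quotient. Thus $\partial_{\bar z}\psi\in\mathfrak b$. Its degree in $\lambda$ is less than $n$, so $\partial_{\bar z}c_j=0$.

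*Step 3: Vanishing of the coefficients.* Let $R$ be one of the local rings in Lemma 5. By (8), $\psi|_{\zeta=1}$ divides a monic polynomial over $R$. Gauss's lemma gives $c_j\in R$.

Write $c_j=\alpha/\beta$ in lowest terms in $\mathcal O_w$. We have just shown that every irreducible factor $f$ of $\beta$ divides both $f_z$ and $f_{\bar z}$. Consequently, $\beta$ divides $\beta_z$ and $\beta_{\bar z}$. Moreover,

$$\alpha_{\bar z}=\alpha\,\beta_{\bar z}/\beta,$$

so $\alpha$ divides $\alpha_{\bar z}$. Lemma 2 now gives $\omega_j=0$ for all $j\ge1$. Thus $\psi=\lambda^n$.

*Step 4: Nilpotence.* Let $\mathfrak q$ be a prime ideal containing $\mathfrak a\otimes\mathbb C$. Since $H\in\mathfrak q$, it contains $\zeta_0$ or $\bar\zeta_0$. If it contains exactly one, Step 3 or its complex conjugate gives $\lambda\in\mathfrak q$. If it contains both, the homogeneous monic element of $\mathfrak a$ gives the same conclusion. Hence a power of $\lambda$ lies in $\mathfrak a$, as required. ∎

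### 3.4 The Uniform Bound

*Proof of Theorem 2.* The first alternative of Proposition 1 gives the result at once. In the second, it suffices to bound the dimension of

$$W=\operatorname{span}_{\mathcal K}\{e_j:j\ge0\}\subset\mathcal D/J,$$

since $\mathcal D/I$ is a quotient of this module. By Proposition 2, $W$ is finite-dimensional.

Put $\mathcal G_l=\mathcal D_lW$ and $\Gamma_l=\mathcal G_l/\mathcal G_{l-1}$, with $\mathcal G_{-1}=0$. The graded $S$-module $\Gamma$ is generated by $\Gamma_0=W$, and $\partial_t$ acts on each $\Gamma_l$. Taking the identity

$$e_{j+1}=\sum_{i=0}^j\binom ji(\partial_t^iL)e_{j-i}$$

modulo $\mathcal G_1$ shows inductively that $He_j=0$ in $\Gamma_2$. Thus $H$ annihilates $\Gamma$.

Since $S_{l+1}=\xi_1S_l+HS_{l-1}$, multiplication by $\xi_1$ maps $\Gamma_l$ onto $\Gamma_{l+1}$ for $l\ge1$. Also $\mathcal D_le\subset\mathcal G_l\subset\mathcal D_{l+C}e$, so (4) gives $\dim\mathcal G_l=dl+O(1)$. The dimensions of the $\Gamma_l$, $l\ge1$, therefore decrease to $d$, and

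$$\dim\mathcal G_l\ge\dim W+dl. \tag{10}$$

For large $l$, multiplication by $\xi_1$ is bijective, and $\theta=\xi_1^{-1}\xi_2$ acts on $\Gamma_l$ with $H(1,\theta)=0$. This quadratic is irreducible over $\mathcal K$, because $H$ is positive definite. Hence $\Gamma_l$ has dimension $m=d/2$ over the field $\mathcal K(\theta)$.

Consider the $\mathcal K(\theta)$-subspaces

$$E_j=S_le_0+\dots+S_le_{j-1}\subset\Gamma_l.$$

If $E_j=E_{j+1}$, this space is stable under $\partial_t$ and contains $S_le_0$, so it equals $\Gamma_l$. It follows that $E_m=\Gamma_l$.

Since $e_j\in\mathcal D_{2j}e$, we obtain $\mathcal G_l\subset\mathcal D_{l+d-2}e+\mathcal G_{l-1}$ for all large $l$. Iterating gives $\mathcal G_l\subset\mathcal D_{l+d-2}e$ once $l$ is sufficiently large. Combining (5) and (10) yields

$$\dim W\le\frac{d(d-1)}2+(r-d)(r-d+1)\le r(r+1).\qquad∎$$

## 4 The Heat Equation

Let $u$ solve $u_t=\Delta u$ for $t>0$ with $L^2$ initial data. It is analytic and has an expansion

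$$u(t,x)=\sum_je^{-\mu_jt}\phi_j(x),\qquad\mu_1<\mu_2<\cdots,$$

with non-zero eigenfunctions $\phi_j$. We call the summands its *modes*.

### 4.1 Non-Uniqueness

On any closed surface, a solution with fewer than $\binom{r+2}2$ modes is not linearly identifying to order $r$. Indeed, the $\binom{r+2}2$ functions $\partial^\alpha u(\cdot,x)$ then lie in a space of smaller dimension. Lemma 1 and (∗), which do not use the topology, give the conclusion.

**Proposition 3.** *Every closed connected surface with $\chi\ge0$ has an analytic metric and a heat solution that is not linearly identifying to order one, although one of its time series satisfies no non-trivial polynomial ODE.*

*Proof.* On the standard flat torus or Klein bottle, take $\phi_j=\cos(j!\,x_1)$ and $\mu_j=(j!)^2$. On the round sphere or projective plane, take the Legendre functions $\phi_j=P_{n_j}(\cos\vartheta)$, where $n_j=2\cdot j!$ and $\mu_j=n_j(n_j+1)$. In each case, a non-zero local vector field annihilates $u$.

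At $x_1=0$, or at the pole, the time series is $\sum_jq^{\mu_j}$ with $q=e^{-t}$. The Maillet–Ostrowski gap theorem states that a power series whose successive exponents satisfy $\mu_{j+1}/\mu_j\to\infty$ solves no algebraic differential equation [14, 15]. ∎

Thus the one-point criterion holds for all analytic metrics on a closed surface if and only if its Euler characteristic is negative.

### 4.2 Uniqueness

**Corollary 2.** *Let $\chi(M)<0$.*

*(a) Every heat solution with more than $r(r+1)$ modes is linearly identifying to order $r$. In particular, it is linearly identifying to every order if and only if it has infinitely many modes.*

*(b) If the $\mu_j$ span a $\mathbb Q$-space of dimension greater than $r(r+1)$, then $u$ is polynomially identifying to order $r$.*

*Proof.* Choose $x_0$ outside the zero sets of all the $\phi_j$, and put $v=u(\cdot,x_0)$. If $P(\partial_t)v=0$, uniqueness of Dirichlet series gives $P(-\mu_j)=0$ for every $j$. Theorem 1(a) and Section 4.1 now prove (a).

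For (b), we use Ostrowski's comparison of exponents [14]. The differential field generated by $v$ contains

$$v_j=\prod_{i<j}(\partial_t+\mu_i)\,v\sim C_je^{-\mu_jt}\quad(t\to\infty),\qquad C_j\ne0.$$

For rationally independent $\mu_j$, distinct monomials in the $v_j$ have distinct exponential rates. These $v_j$ are therefore algebraically independent, and the field has transcendence degree greater than $r(r+1)$. An ODE of order at most $r(r+1)$ would contradict this, so Theorem 1(b) applies. ∎

Part (a) can also be read as a statement about eigenfunctions. On a closed analytic surface with $\chi<0$, *any* $r(r+1)+1$ Laplace eigenfunctions with distinct eigenvalues span the space of $r$-jets on an open dense set.

## 5 Conclusion

On a closed surface of negative Euler characteristic, every competing law of order $r$ leaves a trace at each point: an ODE in time of order at most $r(r+1)$. This characterizes identifiability at all orders, for linear and nonlinear diffusion, even when competitors have arbitrary continuous spatial coefficients.

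The number of modes in Corollary 2(a) is optimal for $r=1$ and within a factor of two of optimal for every $r$. For second-order laws, five modes never suffice and seven always do; we have not decided the case of six. Our proof uses exact analytic data and the absence of a boundary. In higher dimensions the sign of $\chi$ is not enough, since Example 1 extends to product manifolds.

## References

[1] P. Scholl, A. Bacho, H. Boche, G. Kutyniok. Symbolic recovery of differential equations: The identifiability problem. arXiv:2210.08342.

[2] S. Rudy, A. Alla, S. L. Brunton, J. N. Kutz. Data-driven identification of parametric partial differential equations. *SIAM J. Appl. Dyn. Syst.* 18 (2019).

[3] H. Hauger, P. Scholl, G. Kutyniok. Robust identifiability for symbolic recovery of differential equations. arXiv:2410.09938.

[4] Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, C.-B. Schönlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.

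[5] N. Boullé, D. Halikias, S. E. Otto, A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470.

[6] Y. He, H. Zhao, Y. Zhong. How much can one learn a partial differential equation from its solution? arXiv:2204.04602.

[7] G. Bal, G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.* 66 (2013).

[8] A. S. Fokas, Q. M. Liu. Nonlinear interaction of traveling waves of nonintegrable equations. *Phys. Rev. Lett.* 72 (1994).

[9] V. N. Kolokol'tsov. Geodesic flows on two-dimensional manifolds with an additional first integral that is polynomial with respect to velocities. *Izv. Akad. Nauk SSSR Ser. Mat.* 46 (1982).

[10] B. Kruglikov. Rational first integrals and relative Killing tensors. arXiv:2412.04151.

[11] G. P. Paternain. Transparent connections over negatively curved surfaces. arXiv:0809.4360.

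[12] G. Gotzmann. Eine Bedingung für die Flachheit und das Hilbertpolynom eines graduierten Ringes. *Math. Z.* 158 (1978).

[13] M. Sato, M. Kashiwara. The determinant of matrices of pseudo-differential operators. *Proc. Japan Acad.* 51 (1975).

[14] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8 (1920).

[15] L. Lipshitz, L. A. Rubel. A gap theorem for power series solutions of algebraic differential equations. *Amer. J. Math.* 108 (1986).

## Appendix A: Spaces of Binary Forms

We include a proof of the classical fact used in Proposition 1.

**Lemma 6.** *For every non-zero subspace $E\subset S_k$, we have $\dim S_1E\ge\dim E+1$. If equality holds, then $E=pS_{k-d}$ for some $p\in S_d$, where $d=k+1-\dim E$.*

*Proof.* We use induction on $k$. Let $E'=\{f\in S_{k-1}:S_1f\subset E\}$. Then $\xi_1E\cap\xi_2E=\xi_1\xi_2E'$, so

$$\dim S_1E=2\dim E-\dim E'.$$

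If $E'=0$, which includes $k=0$, both claims follow at once. Otherwise, induction gives

$$\dim E\ge\dim S_1E'\ge\dim E'+1,$$

which proves the inequality. Equality in the lemma forces equality in both of these bounds. By induction, $E'=pS_j$ for some $p$ and $j$, and hence $E=S_1E'=pS_{j+1}$. ∎
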